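\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bbe{\mathbb E}
\def\bbr{\mathbb R}
\def\bbn{\mathbb N}
\def\cV{\mathcal V}
\def\cE{\mathcal E}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Carr\'e de Mehler Operators, Subnormality and the Continuous Spectrum of Stable Poincar\'e Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a nondegenerate symmetric $\alpha$-stable probability measure on $\bbr^d$, $\alpha\in(0,2)$, with an arbitrary spectral measure. We prove that, on centered functions, the non-local form in the Poincar\'e inequality for $\mu$ has purely absolutely continuous spectrum, equal to $[1,+\infty)$. Likewise, the squared canonical correlations between two partial sums $S_m$ and $S_n$, $m<n$, of a sample from $\mu$ form a purely absolutely continuous spectrum, equal to $[0,m/n]$. The starting point is that the stable Ornstein-Uhlenbeck semigroup is subnormal on $L^2(\mu)$. It is never normal and, contrary to what has been stated, the ``carr\'e de Mehler'' operators do not form a semigroup. We also show that, among self-decomposable laws, subnormality for all convolution powers characterizes Urbanik's class $L_\infty$.
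\end{abstract}

\section*{Introduction}

For the Gaussian measure, a single orthogonal decomposition underlies the Poincar\'e inequality, the covariance representations and the Ornstein-Uhlenbeck semigroup: all three are diagonal in the Hermite basis. A nondegenerate symmetric $\alpha$-stable measure $\mu$, $\alpha\in(0,2)$, has counterparts of these three objects. Arras and Houdr\'e \cite{AH22} bring together the non-local form $\cE$ which dominates the variance, the interpolating pairs $(X_z,Y_z)$ of \cite{HPAS}, and the ``carr\'e de Mehler'' $P_t^*P_t$ built from the stable Ornstein-Uhlenbeck semigroup $(P_t)_{t\geq0}$. However, no nonconstant polynomial belongs to $L^2(\mu)$. What, then, takes the place of the Hermite spectrum? Its edge is known, in the form of a sharp Poincar\'e constant and of a maximal correlation. What lies beyond the edge does not seem to have been asked.

We answer this question for every such $\mu$, in every dimension and without any regularity of the spectral measure. There is no stable Hermite function at all. On centered functions, the Gaussian eigenvalues $1,2,3,\dots$ of the energy form are replaced by the half-line $[1,+\infty)$, with no gap, no embedded eigenvalue and no singular continuous part. The eigenvalues $z,z^2,z^3,\dots$ of the interpolation are replaced, in the same sense, by the interval $[0,z]$ (Theorem \ref{thm:main}).

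The first section places $L^2(\mu)$ inside a Fock space. The second one shows that $P_t$ is subnormal and that $\|P_t^*f\|<\|P_tf\|$ for $t>0$ and every nonconstant $f$. This corrects the identity $P_t^*P_t=P_tP_t^*$ of \cite{AH21,AH22}. The same section treats the Cauchy law explicitly and characterizes the class $L_\infty$. In the third section, subnormality is converted into a positive commutator estimate, from which the spectral theorem and its consequence for canonical correlations follow. Two bounds on stable densities are proved in the Appendix.

\section{Notations and Preliminaries}

The Euclidean norm and inner product are written $|\cdot|$ and $\langle\,;\rangle$, and $\bbn=\{0,1,\dots\}$. Let $d\geq1$, let $\alpha\in(0,2)$, and let $\sigma$ be a finite symmetric measure on $\mathbb S^{d-1}$ which is not carried by a hyperplane. In polar coordinates $u=r\theta$, set
\[
\nu(du)=\frac{dr}{r^{1+\alpha}}\,\sigma(d\theta),\qquad \psi(\xi)=\int_{\bbr^d}(1-\cos\langle\xi;u\rangle)\,\nu(du).
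\]
The nondegenerate symmetric $\alpha$-stable measures are those with $\hat\mu=e^{-\psi}$. Except in Theorem \ref{thm:urbanik}, $\mu$ is such a measure. Its positive density is $p$, and $p_s(x)=s^{-d/\alpha}p(s^{-1/\alpha}x)$ is the density of $\mu^{*s}$. The complex space $L^2(\mu)$ has norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, linear in the first variable, and $L^2_0(\mu)$ is its subspace of centered functions. We write $e_\xi(x)=e^{i\langle\xi;x\rangle}$ and $\Delta_uf=f(\cdot+u)-f$. For a sesquilinear form $b$, we abbreviate $b(f,f)$ to $b(f)$.

For $s>0$, let $Q_sf=f*p_s$ and $U_sf(x)=f(s^{1/\alpha}x)$, with $Q_0=I$. Then $Q_rU_s=U_sQ_{rs}$. The Mehler operators
\[
M_z=U_zQ_{1-z},\qquad z\in(0,1],
\]
preserve $\mu$ and satisfy $M_zM_{z'}=M_{zz'}$. The stable Ornstein-Uhlenbeck semigroup is $P_t=M_{e^{-\alpha t}}$, a $C_0$-semigroup of contractions of $L^2(\mu)$. With $z=e^{-t}$, the two expressions given for the carr\'e de Mehler in \cite[(1.17)]{AH22} are
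\[
T_z=M_z^*M_z,\qquad \widetilde T_z=M_zM_z^*.
\]
Let $Z_0,Z_1,Z_2$ be independent with law $\mu$. The pair in the covariance representation of \cite{HPAS} is
\begin{equation}\label{eq:pair}
X_z=z^{1/\alpha}Z_0+(1-z)^{1/\alpha}Z_1,\qquad Y_z=z^{1/\alpha}Z_0+(1-z)^{1/\alpha}Z_2,
\end{equation}
and conditioning on $Z_0$ gives $(T_zf,g)=\bbe f(X_z)\overline{g(Y_z)}$. Finally, the Poincar\'e inequality of \cite{HPAS} reads $\operatorname{Var}_\mu(f)\leq\cE(f)$, where
\[
\cE(f)=\int_{\bbr^d}\int_{\bbr^d}|\Delta_uf(x)|^2\,\nu(du)\mu(dx).
\]

The only facts needed about the density are the following ones, proved in the Appendix.

\begin{lem}\label{lem:density}
(i) The map $s\mapsto\rho_s:=p_s/p$ extends to a holomorphic map from the sector $\{|\arg s|<\pi\alpha/4\}$ into $\mathcal C_b(\bbr^d)$.

(ii) For all $R>0$, the ratio $p(x+u)/p(x)$ is bounded over $x\in\bbr^d$ and $|u|\leq R$.
\end{lem}

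By (i), $(U_s)_{s>0}$ is a locally bounded group on $L^2(\mu)$. By (ii), so is the group of translations. Both are strongly continuous, as one checks on compactly supported continuous functions. Moreover, (i) and scaling give $|p_{1/2+\tau}-p_{1/2}|\leq C|\tau|p_{1/2}$ for $|\tau|\leq1/4$. For such $\tau$,
\begin{equation}\label{eq:smooth}
\|U_{1/2}(Q_{1/2+\tau}-Q_{1/2})f\|\leq C|\tau|\,\big\|M_{1/2}|f|\big\|\leq C|\tau|\,\|f\|.
\end{equation}

For $f\in L^2(\mu)$, set $f_0=\mu(f)$ and
\[
f_n(u_1,\dots,u_n)=\int_{\bbr^d}\Delta_{u_1}\cdots\Delta_{u_n}f\,d\mu,\qquad a_n(f)=\frac1{n!}\|f_n\|^2_{L^2(\nu^{\otimes n})}.
\]
Each $f_n$ is a continuous function, and its value at any given point depends continuously on $f$. Let $\mathfrak F=\bigoplus_{n\geq0}L^2(\nu^{\otimes n})$, with squared norm $\sum_n\|g_n\|^2/n!$, and let $N$ be multiplication by $n$ on the $n$-th summand. The isometry below is a case of the Poisson Fock space representation \cite{LP11}, and its use for L\'evy-driven Ornstein-Uhlenbeck semigroups goes back to Peszat \cite{Pes}.

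\begin{lem}\label{lem:fock}
The map $f\mapsto(f_n)_{n\geq0}$ is an isometry from $L^2(\mu)$ into $\mathfrak F$. Moreover, for all $f\in L^2(\mu)$ and all $z\in(0,1]$,
\begin{equation}\label{eq:fock}
(M_zf)_n=f_n(z^{1/\alpha}\,\cdot),\qquad a_n(M_zf)=z^na_n(f),\qquad \cE(f)=\sum_{n\geq0}na_n(f).
\end{equation}
The form $\cE$ is closed on $\{f\in L^2(\mu):\cE(f)<+\infty\}$, and $\mathcal C_c^\infty(\bbr^d)$ is a core.
\end{lem}

\begin{proof}
One has $(e_\xi)_n=e^{-\psi(\xi)}(e_\xi-1)^{\otimes n}$ and
\[
\int(e_\xi-1)\overline{(e_\eta-1)}\,d\nu=\psi(\xi)+\psi(\eta)-\psi(\xi-\eta).
\]
Summing the exponential series shows that the map is isometric on the dense span of the $e_\xi$. Its isometric extension is given by the same formula, since convergence in $L^2(\mu)$ implies pointwise convergence of the kernels.

The first identity in \eqref{eq:fock} follows from $\Delta_uM_z=M_z\Delta_{z^{1/\alpha}u}$ and the invariance of $\mu$. The second follows from the scaling of $\nu$. For the third, apply the isometry to $\Delta_uf$ and integrate in $u$. Thus $\cE$ is the restriction of the form of $N$ to a closed subspace, and it is closed.

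Dilations are strongly continuous on each $L^2(\nu^{\otimes n})$. Hence, by \eqref{eq:fock}, $M_zf\to f$ in form norm as $z\to1$, whenever $\cE(f)<+\infty$. For $z<1$, $M_z$ is bounded from $L^2(\mu)$ into the form domain and maps $\mathcal C_c^\infty$ into $\mathcal C_b^1$. So $\mathcal C^1_b\cap\mathcal C^\infty$ is a core. Multiplying by a cutoff $\chi(\cdot/R)$ and using dominated convergence, with dominating function $C(1\wedge|u|^2)$, gives the last claim.
\end{proof}

From now on, $L^2(\mu)$ is viewed as a closed subspace of $\mathfrak F$. Let $H_1$ be the self-adjoint operator of the closed form $\cE$, and let $H_z=(I-T_z)/(1-z)$ for $z\in(0,1)$. By \eqref{eq:fock}, the form of $H_z$ is
\begin{equation}\label{eq:hz}
h_z(f)=\sum_{n\geq0}F_z(n)a_n(f),\qquad F_z(\lambda)=\frac{1-z^\lambda}{1-z},\quad F_1(\lambda)=\lambda.
\end{equation}
This formula does not diagonalize $H_z$, because $L^2(\mu)$ is not invariant under $N$. The next lemma shows how badly invariance fails. Let $\Lambda=\operatorname{supp}\nu$, which is a union of lines through the origin.

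\begin{lem}\label{lem:rigid}
Let $f\in L^2(\mu)$ and let $n\geq1$. Assume that $f_{n+1}(u,v,\mathbf u)=0$ for all $\mathbf u\in\Lambda^{n-1}$ and all collinear $u,v\in\Lambda$. Then $a_n(f)=0$. In particular, if $a_n(f)=0$ for all large $n$, then $f$ is constant.
\end{lem}

\begin{proof}
Since $\Delta_u\Delta_v=\Delta_{u+v}-\Delta_u-\Delta_v$,
\begin{equation}\label{eq:cocycle}
f_{n+1}(u,v,\mathbf u)=f_n(u+v,\mathbf u)-f_n(u,\mathbf u)-f_n(v,\mathbf u).
\end{equation}
So, for $\theta\in\operatorname{supp}\sigma$, the continuous function $r\mapsto f_n(r\theta,\mathbf u)$ is additive, hence linear. As $\int_0^{+\infty}r^{1-\alpha}dr=+\infty$ and $a_n(f)<+\infty$, this forces $a_n(f)=0$. By continuity, $f_n$ then vanishes on $\Lambda^n$, and a descending induction gives the last claim.
\end{proof}

\section{Subnormality and the Carr\'e de Mehler}

A bounded operator is subnormal if it is the restriction of a normal operator to an invariant subspace.

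\begin{thm}\label{thm:sub}
Let $d\geq1$, let $\alpha\in(0,2)$, let $\mu$ be a nondegenerate symmetric $\alpha$-stable probability measure on $\bbr^d$, and let $z\in(0,1)$.

(i) The operator $M_z$ is subnormal on $L^2(\mu)$.

(ii) For every nonconstant $f\in L^2(\mu)$,
\[
\|M_z^*f\|<\|M_zf\|,\qquad (T_z^2f,f)<(T_{z^2}f,f),\qquad(\widetilde T_{z^2}f,f)<(\widetilde T_z^2f,f).
\]
In particular, $T_z\neq\widetilde T_z$, and neither $(T_{e^{-t}})_{t\geq0}$ nor $(\widetilde T_{e^{-t}})_{t\geq0}$ is a semigroup.

(iii) For all $t>0$, $(T_{e^{-t/n}})^n$ converges strongly to $e^{-tH_1}$ as $n\to+\infty$.
\end{thm}

\begin{proof}
(i) The formula $(W_sg)_n=s^{-n/2}g_n(s^{1/\alpha}\cdot)$, $s>0$, defines a strongly continuous unitary group on $\mathfrak F$ which commutes with $N$. By \eqref{eq:fock}, $M_z$ is the restriction of the normal operator
\begin{equation}\label{eq:normal}
\widehat M_z=z^{N/2}W_z.
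\end{equation}

(ii) The vector $M_z^*f$ is the orthogonal projection of $g=\widehat M_z^*f$ onto $L^2(\mu)$, and $\|g\|=\|M_zf\|$ by normality. Thus $\|M_z^*f\|\leq\|M_zf\|$, with equality only if $g\in L^2(\mu)$. In that case, the kernels of $g$ are continuous and
\[
g_n=z^nf_n(z^{-1/\alpha}\,\cdot)\quad\text{on }\Lambda^n,\qquad n\geq0.
\]
Let $n\geq1$, let $u,v\in\Lambda$ be collinear and let $\mathbf u\in\Lambda^{n-1}$. Since $u+v\in\Lambda$, the identity \eqref{eq:cocycle}, applied to $g$ and to $f$, gives
\[
g_{n+1}(u,v,\mathbf u)=z^nf_{n+1}\big(z^{-1/\alpha}(u,v,\mathbf u)\big).
\]
The previous display gives the same identity with $z^{n+1}$ in place of $z^n$. So $f_{n+1}$ vanishes at all such points, and $f$ is constant by Lemma \ref{lem:rigid}. This proves the first inequality.

The operator $M_z$ is injective by \eqref{eq:normal}, and $M_z^*$ is injective because the range of $M_z$ contains every $e_\xi$. Both fix the constants. Hence $M_zf$ and $M_z^*f$ are nonconstant, and the first inequality, applied to them, gives the other two.

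(iii) By \eqref{eq:hz}, $h_z$ increases to $\cE$ as $z\uparrow1$. The monotone convergence theorem for forms \cite[Vol.~I, Theorem S.14]{RS} shows that $H_z\to H_1$ in the strong resolvent sense. It remains to write $T_z=I-(1-z)H_z$ and to use $|(1-y)^n-e^{-ny}|\leq1/n$ on $[0,1]$.
\end{proof}

\begin{rem}\label{rem:cauchy}
(i) The equality $T_z=\widetilde T_z$, and the identification of these operators with the semigroup generated by $\cE$, are stated in \cite[(2.19)]{AH21} and in \cite[(1.17) and Remark 1.1 (vii)]{AH22}; see also \cite[Theorem 6.1]{Ar}. By Theorem \ref{thm:sub}, they fail for every $\alpha<2$, and (iii) is a correct substitute. Arguments which only use the semigroup $e^{-tH_1}$, such as the covariance representation in that remark of \cite{AH22}, are unaffected. Sarkar \cite[Theorem 4.13]{Sar} proves that L\'evy-driven Ornstein-Uhlenbeck operators with jumps are not normal, assuming moments of all orders and a nondegenerate Gaussian part. Both assumptions exclude stable laws.

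(ii) The Cauchy law, $d=1$ and $\psi(\xi)=|\xi|$, provides an independent check. The functions $\epsilon_\xi=e^{|\xi|}e_\xi-1$ satisfy $M_z\epsilon_\xi=\epsilon_{z\xi}$. Also, $(\epsilon_\xi,\epsilon_\eta)$ equals $e^{2(|\xi|\wedge|\eta|)}-1$ if $\xi\eta>0$, and $0$ otherwise. Sending $\epsilon_\xi$ to the indicator of the interval between $0$ and $\xi$ therefore identifies $L^2_0(\mu)$ with $L^2(\bbr,2e^{2|y|}dy)$, where $M_zG(y)=G(y/z)$. With $z=e^{-t}$, the operators $\widetilde T_z$, $e^{-tH_1}$ and $T_z$ become multiplication by the three distinct functions
\[
ze^{-2(1-z)|y|/z},\qquad z^{1+2|y|},\qquad ze^{-2(1-z)|y|}.
\]
In particular, $H_1$ is multiplication by $1+2|y|$.

(iii) Still for the Cauchy law, the powers of $w(x)=(x-i)/(x+i)$ form an orthonormal basis of $L^2(\mu)$. For $n\geq1$, the Poisson formula gives $M_zw^n=\big(zw/(1-(1-z)w)\big)^n$, and a beta integral yields
\[
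\int_0^{+\infty}P_tw^n\,dt=\sum_{m\geq n}\frac{w^m}{m}.
\]
So the operator which solves the Cauchy Stein equation on $L_0^2(\mu)$ is the direct sum of two copies of the Ces\`aro matrix. In this case, Theorem \ref{thm:sub} (i) is Cowen's theorem \cite{Cow} on the composition semigroup behind the subnormality of the Ces\`aro operator \cite{KT}.
\end{rem}

Subnormality is not a general feature of Mehler semigroups. Let $\mu$ be any self-decomposable law on $\bbr^d$, with $\hat\mu=e^{-\psi}$, $\psi$ continuous and $\psi(0)=0$. For $a>0$, the Mehler semigroup of $\mu^{*a}$ acts on $L^2(\mu^{*a})$ by
\[
P^{(a)}_t\big(e^{a\psi(\xi)}e_\xi\big)=e^{a\psi(e^{-t}\xi)}e_{e^{-t}\xi}.
\]
Let $L_{-1}$ be the class of infinitely divisible laws. For $m\geq0$, one says that $\mu\in L_m$ if, for all $t>0$, $\psi-\psi(e^{-t}\cdot)$ is the exponent of a law in $L_{m-1}$. By Urbanik \cite{Urb} and Sato \cite{Sat}, $L_\infty=\bigcap_mL_m$ is the smallest class which contains all the stable laws and is closed under convolution and weak convergence.

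\begin{thm}\label{thm:urbanik}
Let $d\geq1$ and let $\mu$ be a self-decomposable probability measure on $\bbr^d$. Then $\mu\in L_\infty$ if and only if $P_t^{(a)}$ is subnormal on $L^2(\mu^{*a})$ for all $a>0$ and all $t>0$.
\end{thm}

\begin{proof}
For a family $(K_t)_{t\geq0}$ of kernels, set $D_hK_t=K_t-K_{t+h}$. Call the family completely monotone if $D_{h_1}\cdots D_{h_m}K_t$ is positive semi-definite for all $m\geq0$ and all $t,h_1,\dots,h_m\geq0$. Take
\[
K_t(\xi,\eta)=\psi(e^{-t}\xi)+\overline{\psi(e^{-t}\eta)}-\psi(e^{-t}(\xi-\eta)).
\]
By Schoenberg's theorem \cite[Chapter II]{BF}, a continuous Hermitian function $\chi$ with $\chi(0)=0$ is the exponent of an infinitely divisible law if and only if $\chi(\xi)+\overline{\chi(\eta)}-\chi(\xi-\eta)$ is positive semi-definite. Hence $\mu\in L_\infty$ if and only if $(K_t)$ is completely monotone. Moreover, for $f=\sum_jc_j(e^{a\psi(\xi_j)}e_{\xi_j}-1)$,
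\begin{equation}\label{eq:kernel}
\|P_t^{(a)}f\|^2_{L^2(\mu^{*a})}=\sum_{j,l}c_j\bar c_l\big(e^{aK_t(\xi_j,\xi_l)}-1\big),
\end{equation}
and such functions are dense among the centered ones.

Assume that $\mu\in L_\infty$. Products of completely monotone families are completely monotone, by Schur's product theorem and the rule $D_h(KK')_t=(D_hK_t)K'_t+K_{t+h}D_hK'_t$. So $(e^{aK_t}-1)$ is completely monotone. By \eqref{eq:kernel}, the contraction $T=P_t^{(a)}$ satisfies
\[
\sum_{j=0}^m(-1)^j\binom mj\|T^jf\|^2\geq0
\]
for all $m$ and all $f$. This is Agler's criterion for subnormality \cite{Agl}.

Conversely, if $P_h^{(a)}$ is subnormal, then $j\mapsto\|P^{(a)}_{jh}f\|^2$ is the moment sequence of a positive measure on $[0,1]$. The iterated differences of \eqref{eq:kernel} are thus nonnegative when $t,h_1,\dots,h_m$ are rational, and then always, by continuity. Dividing by $a$ and letting $a\to0$ shows that $(K_t)$ is completely monotone.
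\end{proof}

We return to the stable case, and record for later use a supply of eigenfunctions of the adjoint semigroup.

\begin{lem}\label{lem:coeigen}
Let $\lambda>1$ be a non-integer. There exists $k\in L^2(\mu)$, $k\neq0$, such that $M_s^*k=s^{\lambda/2}k$ for all $s\in(0,1]$.
\end{lem}

\begin{proof}
Write $M_{e^{-2t}}=e^{-tA}$. By \eqref{eq:normal}, $e^{-A}$ is the restriction of a normal operator with modulus $e^{-N}$. The circle $\{|\omega|=e^{-\lambda}\}$ lies in the resolvent set of this extension.

Suppose that the circle also lies in the resolvent set of $e^{-A}$. Then the resolvents of the extension preserve $L^2(\mu)$, and so does the Riesz projection $\mathbf 1_{N>\lambda}$. For $\xi\neq0$, the vector $\mathbf 1_{N<\lambda}e_\xi$ then lies in $L^2(\mu)$, has finitely many nonzero kernels and has a nonzero first kernel. This contradicts Lemma \ref{lem:rigid}.

So some $\omega$ on the circle is in the spectrum of $e^{-A}$. Since $e^{-A}-\omega$ is bounded below, $\bar\omega$ is an eigenvalue of $e^{-A^*}$. By the spectral mapping theorem for the point spectrum \cite[Theorem IV.3.7]{EN}, the spectrum of $A$ meets the line $\{\operatorname{Re}\zeta=\lambda\}$. Now $A$ is the restriction of a normal operator with real part $N$, so on this line
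\[
\|(A-\zeta)f\|\geq\operatorname{dist}(\lambda,\bbn)\|f\|.
\]
Boundary points of a spectrum are approximate eigenvalues. The line thus contains none of them, and lies entirely in the spectrum of $A$. In particular, $A-\lambda$ has a closed proper range, and any nonzero $k\in\ker(A^*-\lambda)$ will do.
\end{proof}

\section{Absolutely Continuous Spectra and Canonical Correlations}

\begin{thm}\label{thm:main}
Let $d\geq1$, let $\alpha\in(0,2)$ and let $\mu$ be a nondegenerate symmetric $\alpha$-stable probability measure on $\bbr^d$. On $L^2_0(\mu)$:

(i) the operator $H_1$ of the form $\cE$ has purely absolutely continuous spectrum, equal to $[1,+\infty)$;

(ii) for all $z\in(0,1)$, $T_z$ has purely absolutely continuous spectrum, equal to $[0,z]$.
\end{thm}

Both parts are proved at once. Fix $z\in(0,1]$ and drop it from $H_z$, $h_z$ and $F_z$. The function $F$ is continuous and strictly increasing, with $F(1)=1$. We must show that, on $L_0^2(\mu)$, $H$ is purely absolutely continuous and its spectrum is the closure of $F([1,+\infty))$. Let $\cV$ be the domain of $h$, with $\|f\|_\cV^2=\|f\|^2+h(f)$, and let $\cV^*$ be its antidual. For $z<1$, $\cV$ is simply $L^2(\mu)$.

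The first task is to dilate $h$. One has
\[
h(f)=\iint|f(x)-f(y)|^2J(dx,dy).
\]
For $z=1$, $J$ is the image of $\mu\otimes\nu$ under $(x,u)\mapsto(x,x+u)$. For $z<1$, it is the law of $(X_z,Y_z)$ divided by $2(1-z)$. The image of $J$ under multiplication by $s^{1/\alpha}$ is $j_sJ$, where, in the notation of \eqref{eq:pair},
\[
j_s(x,y)=\begin{cases}s\rho_s(x),&z=1,\\ \bbe[\rho_s(Z_0)\rho_s(Z_1)\rho_s(Z_2)\,|\,X_z=x,Y_z=y],&z<1.\end{cases}
\]
By Lemma \ref{lem:density} (i), $s\mapsto j_s\in L^\infty(J)$ is holomorphic in the sector. For $s$ in the sector and $\zeta\in\mathbb C$, set
\[
b_{s,\zeta}(f,g)=\iint(f(x)-f(y))\overline{(g(x)-g(y))}\,j_s\,dJ-\zeta\int f\bar g\,\rho_s\,d\mu.
\]
These are bounded forms on $\cV$. The associated operators $B_{s,\zeta}:\cV\to\cV^*$ are holomorphic in $(s,\zeta)$ for the operator norm, and $B_{1,\zeta}$ extends $H-\zeta$. For real $s>0$,
\begin{equation}\label{eq:cov}
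b_{s,\zeta}(f,g)=b_{1,\zeta}(U_sf,U_sg).
\end{equation}
In particular, $(U_s)$ is a locally bounded group on $\cV$. It is weakly continuous there, because it is continuous on $L^2(\mu)$.

Next, fix $\lambda\geq1$ and let $E=F(\lambda)$. Write $b_s=b_{s,E}$, $b=b_1$ and $b'=\partial_sb_s|_{s=1}$. The forms $b$ and $b'$ are Hermitian. Set
\[
q(f)=\sum_{n\neq\lambda}a_n(f),\qquad R(f)=\|B_{1,E}f\|_{\cV^*}.
\]
Below, $c$ and $C$ are positive constants which may depend on $\mu$, $z$ and $\lambda$. The last inequality of the next lemma is the positive commutator estimate.

\begin{lem}\label{lem:mourre}
There exists $\tau_0>0$ such that, for all $\tau\in(0,\tau_0]$ and all $f\in\cV$, with $s=1-\tau$ and $w=Q_\tau f-f$,
\begin{align}
s^{-\lambda}b(M_sf)-b(f)&\leq-c\tau q(f),\label{eq:diss}\\
b_s(w)&\geq c\|w\|_\cV^2-C\tau^2\|f\|^2,\label{eq:gard}\\
b'(f)&\geq c\,q(f)-C\tau\|f\|^2_\cV-C\tau^{-1}R(f)^2.\label{eq:mourre}
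\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:fock} and \eqref{eq:hz}, the left-hand side of \eqref{eq:diss} equals
\[
\sum_n\big(F(n)-F(\lambda)\big)\big(s^{n-\lambda}-1\big)a_n(f).
\]
For $n\neq\lambda$, the two factors in parentheses have opposite signs. The first has modulus at least $c$, and the second has modulus at least $\tau\min_{m\in\bbn\setminus\{\lambda\}}|m-\lambda|$. This proves \eqref{eq:diss}.

Note that $w=U_{1/s}M_sf-f$ belongs to $\cV$. Since $F$ is strictly increasing, $F(n)-E\geq c(1+F(n))-C2^{-n}$ for all $n\in\bbn$. Therefore
\[
b(w)\geq c\|w\|_\cV^2-C\|M_{1/2}w\|^2.
\]
By \eqref{eq:smooth}, $\|M_{1/2}w\|\leq C\tau\|f\|$. As $b_s-b=O(\tau)$ in norm, \eqref{eq:gard} follows for small $\tau$.

Finally, $M_sf=U_s(f+w)$, so \eqref{eq:cov} gives
\[
b(M_sf)=b_s(f)+2\operatorname{Re}b_s(f,w)+b_s(w).
\]
The first two terms satisfy
\[
b_s(f)\geq b(f)-\tau b'(f)-C\tau^2\|f\|_\cV^2,\qquad|b_s(f,w)|\leq\big(R(f)+C\tau\|f\|_\cV\big)\|w\|_\cV.
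\]
Young's inequality and \eqref{eq:gard} absorb the factor $\|w\|_\cV$, and leave
\[
b(M_sf)\geq b(f)-\tau b'(f)-C\big(R(f)^2+\tau^2\|f\|_\cV^2\big).
\]
Compare this with \eqref{eq:diss}, and use $|(1-s^\lambda)b(f)|\leq C\tau R(f)\|f\|_\cV$. Dividing by $\tau$ gives \eqref{eq:mourre}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:hz}, the spectrum of $H$ on $L_0^2(\mu)$ is contained in the closure of $F([1,+\infty))$.

\emph{Step 1: there is no eigenvalue on $L^2_0(\mu)$.} For $z<1$, the endpoint $1/(1-z)$ is not an eigenvalue, since it exceeds every $F(n)$. Now let $Hf=Ef$, with $E=F(\lambda)$ and $\lambda\geq1$. Then $R(f)=0$, and letting $\tau\to0$ in \eqref{eq:mourre} gives $b'(f)\geq cq(f)$. On the other hand, for $s>0$,
\[
b_s(U_{1/s}f,f)=b(f,U_sf)=0,\qquad b(U_{1/s}f,f)=0.
\]
Subtract, divide by $s-1$ and let $s\to1$. Since $(b_s-b)/(s-1)\to b'$ in norm and $U_{1/s}f\to f$ weakly in $\cV$, this gives $b'(f)=0$. So $q(f)=0$, and at most one of the $a_n(f)$ is nonzero. By Lemma \ref{lem:rigid}, $f$ is constant, and hence $f=0$.

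\emph{Step 2: invertibility at complex dilations.} Let $\lambda>1$ be a non-integer, so that $q(f)=\|f\|^2$. From $\|f\|_\cV^2=b(f)+(1+E)\|f\|^2$ one gets
\[
\|f\|_\cV^2\leq R(f)^2+2(1+E)\|f\|^2.
\]
Fixing $\tau$ small in \eqref{eq:mourre} then provides $c_0,C_0>0$ such that
\begin{equation}\label{eq:strict}
b'(f)\geq c_0-C_0R(f)^2\qquad\text{whenever }\|f\|_\cV=1.
\end{equation}
Let $\delta>0$ be small. Let $s=1-i\theta$ with $0<\theta\leq\delta$, and let $|\zeta-E|\leq\delta$ with $\operatorname{Im}\zeta>0$. For $\|f\|_\cV=1$,
\[
b_{s,\zeta}(f)=b_{1,\zeta}(f)-i\theta\big(b'(f)+O(\delta)\big),\qquad\operatorname{Im}b_{1,\zeta}(f)\leq0.
\]
Let $r$ be either of the norms $\|B_{s,\zeta}f\|_{\cV^*}$ and $\|B^*_{s,\zeta}f\|_{\cV^*}$. If $C_0R(f)^2\leq c_0/2$, then \eqref{eq:strict} gives
\[
r\geq-\operatorname{Im}b_{s,\zeta}(f)\geq c_0\theta/4.
\]
Otherwise, $r\geq R(f)-C\delta\geq c$. So $B_{s,\zeta}$ and its adjoint are bounded below. Hence $B_{s,\zeta}$ is invertible, and
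\begin{equation}\label{eq:inv}
\|B_{1-i\theta,\zeta}^{-1}\|\leq C/\theta,
\end{equation}
uniformly in the above range of $\zeta$.

\emph{Step 3: absolute continuity.} For $k\in L^2(\mu)$ and $s>0$, write $k_s=U_s^*k$. If $\zeta$ is in the resolvent set of $H$ and $g=(H-\zeta)^{-1}k$, then \eqref{eq:cov} shows that $B_{s,\zeta}$ is invertible and that
\begin{equation}\label{eq:res}
U_{1/s}g=B_{s,\zeta}^{-1}k_s,\qquad s>0.
\end{equation}
Assume that $s\mapsto k_s$ extends holomorphically to $\{\operatorname{Re}s>0\}$. Such vectors are dense, as they include the Gaussian averages $\int_\bbr e^{-mt^2}U^*_{e^t}v\,dt$, with $m>0$ and $v\in L^2(\mu)$. By \eqref{eq:res},
\[
\big((H-\zeta)^{-1}k,k\big)=\big(B_{s,\zeta}^{-1}k_s,k_{\bar s}\big),\qquad s>0.
\]
Fix $\zeta$ as in Step 2. The right-hand side is holomorphic in $s$ on a neighborhood of the segment from $1$ to $1-i\delta$, so the identity persists at $s=1-i\delta$. By \eqref{eq:inv}, $((H-\zeta)^{-1}k,k)$ is bounded over $|\zeta-E|\leq\delta$, $\operatorname{Im}\zeta>0$. By Stone's formula, the spectral measure of $k$ has a bounded density near $E$.

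Since these vectors $k$ are dense, the singular part of $H$ on $L_0^2(\mu)$ is carried by the closure of $\{F(n):n\geq1\}$. This set is countable and, by Step 1, contains no eigenvalue. So the singular part is zero.

\emph{Step 4: there is no gap.} Let $\lambda>1$ be a non-integer, and suppose that $E=F(\lambda)$ is in the resolvent set of $H$. Take $k$ from Lemma \ref{lem:coeigen} and let $g=(H-E)^{-1}k$. For $|s-1|\leq1/4$, one has $M_{1/(2s)}U_s=U_{1/2}Q_{s-1/2}$, and so
\[
(U_sv,k)=(2s)^{\lambda/2}\big(U_{1/2}Q_{s-1/2}v,k\big),\qquad v\in L^2(\mu).
\]
By \eqref{eq:smooth}, $\|k_s-k\|=O(|s-1|)$. Then \eqref{eq:res}, with $\zeta=E$, gives
\begin{equation}\label{eq:lip}
\|U_sg-g\|_\cV=O(|s-1|).
\end{equation}
Let $s=1-\tau$ and $v=s^{-\lambda/2}M_sg-g$. By the choice of $k$, $b(v,g)=(v,k)=0$. Hence, by \eqref{eq:diss},
\[
b(v)=b(g+v)-b(g)=s^{-\lambda}b(M_sg)-b(g)\leq-c\tau\|g\|^2.
\]
On the other hand, let $w=Q_\tau g-g$. By \eqref{eq:lip}, $v=s^{-\lambda/2}U_sw+O(\tau)$ in $\cV$. So \eqref{eq:cov} and \eqref{eq:gard} give, with constants which now depend on $g$,
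\[
b(v)\geq s^{-\lambda}b_s(w)-C\tau\|w\|_\cV-C\tau^2\geq-C'\tau^2.
\]
Letting $\tau\to0$ forces $g=0$, and so $k=0$, a contradiction. Thus $F(\lambda)$ belongs to the spectrum of $H$, and to its spectrum on $L_0^2(\mu)$ since $F(\lambda)\neq0$. These points are dense in $F([1,+\infty))$. This proves (i), and (ii) follows from $T_z=I-(1-z)H_z$.
\end{proof}

\begin{cor}\label{cor:cca}
Let $\mu$ be as in Theorem \ref{thm:main}, let $(S_n)_{n\geq1}$ be the partial sums of independent random vectors with law $\mu$, and let $1\leq m<n$. On the centered square integrable functions of $S_n$, the operator
\[
f(S_n)\longmapsto\bbe\big[\,\bbe[f(S_n)\,|\,S_m]\,\big|\,S_n\big]
\]
has purely absolutely continuous spectrum, equal to $[0,m/n]$. In particular, $(S_m,S_n)$ has no pair of nonconstant canonical variables, and its maximal correlation is not attained.
\end{cor}

\begin{proof}
With $z=m/n$, the pair $n^{-1/\alpha}(S_m,S_n)$ has the law of $(z^{1/\alpha}Z_0,X_z)$. Since $\bbe[f(X_z)\,|\,Z_0]=M_zf(Z_0)$, the operator is unitarily equivalent to $T_z$ on $L^2_0(\mu)$. A pair of canonical variables, or a pair attaining the maximal correlation, would provide an eigenfunction.
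\end{proof}

\begin{rem}
(i) The maximal correlation of $S_m$ and $S_n$ is $\sqrt{m/n}$. This is due to Dembo, Kagan and Shepp \cite{DKS} for finite variance and to Bryc, Dembo and Kagan \cite{BDK} in general; see \cite{CC} for bivariate stable laws. It identifies the upper edge in Corollary \ref{cor:cca}. The lower edge in Theorem \ref{thm:main} (i) is the sharpness of the Poincar\'e inequality, which is studied in \cite{AH19,Ar} by truncating linear functions. It is also known that $P_t$ is not compact \cite{Sar}. None of these facts excludes gaps, eigenvalues or singular spectrum. Complete descriptions are classical for the Gaussian, Poisson, gamma and other Meixner laws, where the spectrum is pure point and the canonical variables are orthogonal polynomials \cite{Eag}.

(ii) The result was suggested by Putnam's theorem that a bounded hyponormal operator with no normal part has an absolutely continuous real part \cite{Put}. That theorem does not apply here, and it is false for unbounded generators: the generator of the shift semigroup on $L^2(0,+\infty)$ has real part zero. Step 1 is Weidmann's virial argument \cite{Wei}. Steps 2 and 3 combine the ideas of Mourre \cite{Mou} and of Aguilar and Combes \cite{AC}; see \cite{ILS} for Mourre estimates for non-local Schr\"odinger operators. The specific point here is that the commutator $b'$ is never computed. Its positivity comes from the normal extension, through \eqref{eq:diss}, which is why $\sigma$ can be arbitrary.

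(iii) The spectral multiplicity is two for the one-dimensional Cauchy law, by Remark \ref{rem:cauchy} (ii). We do not determine it in general, and Theorem \ref{thm:main} makes no claim about non-symmetric stable laws.
\end{rem}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:density}]
We use the classical conditionally Gaussian representation of symmetric stable laws \cite{ST}. Let $\beta=\alpha/2$, and let $(v_i,\theta_i)$ be a Poisson process on $(0,+\infty)\times\mathbb S^{d-1}$ with intensity $\kappa v^{-1-\beta}dv\,\sigma(d\theta)$. The matrix $\Sigma=\sum_iv_i\theta_i\theta_i^T$ is almost surely finite, since $\beta<1$. It is almost surely positive definite, since $\sigma$ is not carried by a hyperplane. For a suitable $\kappa>0$, $\bbe e^{-\langle\xi;\Sigma\xi\rangle/2}=e^{-\psi(\xi)}$. Fix $x\in\bbr^d$. By Fourier inversion,
\begin{equation}\label{eq:mixture}
p(x)=\bbe G(\Sigma),\qquad G(\Sigma)=\det(2\pi\Sigma)^{-1/2}e^{-\langle x;\Sigma^{-1}x\rangle/2}.
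\end{equation}
Since $\langle x;\Sigma^{-1}x\rangle=\sum_iv_i\langle\theta_i;\Sigma^{-1}x\rangle^2$ and $d=\sum_iv_i\langle\theta_i;\Sigma^{-1}\theta_i\rangle$,
\begin{align*}
-\langle x;\nabla p(x)\rangle&=\bbe\Big[G(\Sigma)\sum_iv_i\langle\theta_i;\Sigma^{-1}x\rangle^2\Big],\\
d\,p(x)&=\bbe\Big[G(\Sigma)\sum_iv_i\langle\theta_i;\Sigma^{-1}\theta_i\rangle\Big].
\end{align*}
All the terms are nonnegative, and the Mecke formula \cite[Theorem 4.1]{LP17} applies. Given $(v,\theta)$, put
\[
\Sigma'=\Sigma+v\theta\theta^T,\quad a=\langle\theta;\Sigma^{-1}\theta\rangle,\quad y=\frac{\langle\theta;\Sigma^{-1}x\rangle^2}{a},\quad\ell=\frac{va}{1+va}.
\]
The rank-one update formulas give
\begin{gather*}
v\langle\theta;\Sigma'^{-1}\theta\rangle=\ell,\qquad v\langle\theta;\Sigma'^{-1}x\rangle^2=y\ell(1-\ell),\\
G(\Sigma')=G(\Sigma)(1-\ell)^{1/2}e^{y\ell/2}.
\end{gather*}
Moreover, $v^{-1-\beta}dv=a^\beta\ell^{-1-\beta}(1-\ell)^{\beta-1}d\ell$. With $\omega_y(\ell)=\ell^{-\beta}(1-\ell)^{\beta-1/2}e^{y\ell/2}$, one obtains
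\begin{align*}
-\langle x;\nabla p(x)\rangle&=\kappa\,\bbe\int G(\Sigma)a^\beta\Big(\int_0^1y(1-\ell)\omega_y(\ell)\,d\ell\Big)\sigma(d\theta),\\
d\,p(x)&=\kappa\,\bbe\int G(\Sigma)a^\beta\Big(\int_0^1\omega_y(\ell)\,d\ell\Big)\sigma(d\theta).
\end{align*}
The ratio of the two inner integrals is continuous in $y\in[0,+\infty)$, and tends to $2\beta+1$ at infinity by Watson's lemma. It is therefore bounded by a constant $C_\alpha$. So $0\leq-\langle x;\nabla\log p(x)\rangle\leq K:=C_\alpha d$. Integrating along rays,
\begin{equation}\label{eq:doubling}
p(rx)\leq p(x)\leq r^Kp(rx),\qquad r\geq1.
\end{equation}

(i) By \eqref{eq:mixture},
\[
p_s(x)=s^{-d/\alpha}\,\bbe\Big[\det(2\pi\Sigma)^{-1/2}\exp\big(-s^{-2/\alpha}\langle x;\Sigma^{-1}x\rangle/2\big)\Big].
\]
This expression is holomorphic in the sector, where $\operatorname{Re}s^{-2/\alpha}>0$, and
\[
|p_s(x)|\leq|s|^{-d/\alpha}p\big((\operatorname{Re}s^{-2/\alpha})^{1/2}x\big).
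\]
By \eqref{eq:doubling}, $\rho_s(x)$ is bounded uniformly in $x$ and locally uniformly in $s$. Cauchy's estimates then give holomorphy in the supremum norm.

(ii) Write $p=\phi*\varpi$, where $\phi$ is the symmetric infinitely divisible density with L\'evy measure $\mathbf 1_{|u|\leq1}\nu$ and $\varpi$ is a compound Poisson law. The exponent of $\phi$ is smooth, has polynomially bounded derivatives, and is at least $c|\xi|^\alpha-C$. So $\phi$ is a Schwartz function. By \eqref{eq:doubling}, $p(x)\geq c(1+|x|)^{-K}$, and the same bound holds for $\phi*p$ with another constant. Hence $\phi(\cdot+u)\leq C_R\,\phi*p$ for $|u|\leq R$. Convolving with $\varpi$ gives $p(\cdot+u)\leq C_R\,p_2$, and $p_2\leq Cp$ by (i).
\end{proof}

\end{document}
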